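# Consensus of Input-Constrained Agents on an Exponentially Unstable Reference: An Exact Threshold for Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when heterogeneous discrete-time linear agents with input constraints can reach output consensus near an exponentially unstable reference model. The agents are stabilizable and observable and satisfy the internal model equations, with zero feedforward wherever the input is bounded. The directed network switches arbitrarily within a class described by a finite automaton. Each such class has a capacity $\Lambda$, the growth rate of certain shortest chains of indistinguishable runs. If at least one agent has a bounded input, consensus from a neighborhood of the synchronous subspace is possible if and only if the spectral radius of the reference model is less than $\Lambda$. Necessity holds for every deterministic protocol and includes the case of equality. Sufficiency is obtained with a reference governor that exchanges messages from a finite alphabet. If no agent is constrained and the network is uniformly rooted, there is no threshold. Examples illustrate the results.

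## 1 Introduction

Output consensus of heterogeneous agents is usually achieved through the Internal Model Principle (IMP): the agents agree on a trajectory of a reference model $S$, and each of them tracks it (Wieland et al., 2011). With constraints and a switching network, this has been carried out for Lyapunov stable references (Ong et al., 2020), for ramps (Ong and Hou, 2020) and for periodic references (Han et al., 2026). Ong and Hou (2020) set aside references with eigenvalues outside the unit circle, for two reasons. A bounded input forces an agent to contain these modes itself, and the usual diffusive update keeps up with them only under strong assumptions on the network. The first reason is structural. The second concerns one particular protocol, and leaves open what the network itself permits.

Existing bounds on the tolerable instability also concern prescribed control laws. You and Xie (2011) treat a common static gain on a fixed graph. Wang et al. (2019) and Chen et al. (2026) treat linear laws on jointly connected networks, without constraints. Silva and Hsieh (2026) give local guarantees under saturation and intermittent communication.

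This work gives a necessary and sufficient condition over all deterministic protocols. A capacity $\Lambda\in[1,\infty]$ is defined from the admissible graph sequences alone. Under assumptions (A1)–(A5) below, with $S$ of spectral radius $\rho>1$ and at least one bounded input, consensus from a neighborhood of the synchronous subspace is possible exactly when

$$\rho<\Lambda .$$

The threshold is created by the constraint. On a uniformly rooted network, unconstrained agents can agree on a reference of any growth rate. A bound on the input of one agent, however large the bound and wherever the agent is located, imposes the full threshold on the whole group. For $N\ge3$ agents whose graphs are only known to be rooted over every $T$ steps, the critical doubling time of the reference lies between $(N-2)T$ and $(N-1)T$ steps.

The closest earlier results are in distributed computing. Chains of indistinguishable runs are the classical tool for approximate agreement on a static value (Fekete, 1990; Hoest and Shavit, 2006). Függer et al. (2021) use them to bound contraction rates in dynamic networks, and $\Lambda$ is a combinatorial counterpart of the reciprocal of their rate. The numerical bounds on $\Lambda$ in Section 3 use their constructions and those of Charron-Bost et al. (2016). The idea that controlling an unstable plant calls for exponentially accurate information at all times appears in Sahai and Mitter (2006). The new part is the equivalence with constrained consensus. Its necessity does not follow from a contraction bound, because consensus is not required here to have any rate or uniformity, and unconstrained agents may revise their decisions arbitrarily late.

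Section 2 states the problem and Section 3 introduces the capacity. Section 4 contains the governor, the converse and the threshold. Section 5 treats unconstrained agents and random switching. Sections 6 and 7 give examples and conclusions, and the Appendix proves the converse.

The notation is as follows. $\mathbb Z^N=\{1,\dots,N\}$, $\|\cdot\|$ is the Euclidean or induced norm, and $\Pi^+$ is the left pseudo-inverse of $\Pi$. A directed graph is *rooted* if some node has a path to every node. Equivalently, it does not have two disjoint nonempty sets of nodes without incoming arcs.

## 2 Preliminaries

### 2.1 Multi-agent System

There are $N\ge2$ agents,

$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad y_i(t)=C_ix_i(t),\qquad u_i(t)\in\mathcal U_i, \tag{1}$$

with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{p_i}$ and $y_i\in\mathbb R^q$. At time $t$, agent $i$ receives messages from its in-neighbors $\mathcal N_i(t)$ in a directed graph $G(t)$. Senders are not told who receives. The sequence $\sigma=(G(0),G(1),\dots)$ is unknown but belongs to a known class $\Sigma$. The assumptions are as follows.

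**(A1)** $\Sigma$ is the set of label sequences of the infinite paths, starting at any state, of an automaton with $n_a<\infty$ states. The transitions are labeled by graphs, and every state has an outgoing transition.

**(A2)** $(A_i,B_i)$ is stabilizable and $(A_i,C_i)$ is observable for all $i$.

**(A3)** Each agent measures its own state and knows the time $t$.

**(A4)** Each $\mathcal U_i$ is either bounded with the origin in its interior, or equal to $\mathbb R^{p_i}$. The agent is called *constrained* or *free* accordingly.

Under (A1), $\Sigma$ is shift invariant and is compact in the product topology. The assumption covers arbitrary switching within a set of graphs, periodic switching and dwell-time restrictions. It also covers the usual requirement that the union of any $T$ consecutive graphs be rooted or strongly connected (Moreau, 2005): take the last $T-1$ graphs as the state.

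### 2.2 Protocols

A *run* is a pair $e=(x(0),\sigma)$ with $\sigma\in\Sigma$. Form the graph with nodes $(j,s)$ and an arc from $(k,s)$ to $(j,s+1)$ whenever $k=j$ or $k\in\mathcal N_j(s)$. The *view* $v_i(t)$ is the subgraph on the nodes from which $(i,t)$ can be reached, together with the initial states $x_j(0)$ of the agents in

$$H(v_i(t))=\{j:(j,0)\text{ is a node of }v_i(t)\}.$$

The view is everything agent $i$ can know after $t$ exchanges. If it has the node $(j,s)$, it contains $v_j(s)$. Two runs *share a view* at time $t$ if some agent has the same view at time $t$ in both.

A *protocol* specifies each $u_i(t)$ as an arbitrary function of $v_i(t+1)$. This includes every deterministic distributed controller, with any memory, message size or nonlinearity. By induction, $v_i(t)$ determines $x_i(s)$ and $y_i(s)$ for $s\le t$.

A set $\mathcal X$ of initial states is a *consensus domain* of a protocol if every run with $x(0)\in\mathcal X$ satisfies

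$$u_i(t)\in\mathcal U_i\ \text{ for all }i,t,\qquad y_i(t)-y_j(t)\to0\ \text{ for all }i,j. \tag{2}$$

### 2.3 Internal Model Principle

The reference model is $\omega(t+1)=S\omega(t)$ with output $Q\omega(t)$, and $\rho$ is the spectral radius of $S$.

**(A5)** For each $i$ there are $\Pi_i$ of full column rank and $\Gamma_i$ such that

$$A_i\Pi_i+B_i\Gamma_i=\Pi_iS,\qquad C_i\Pi_i=Q, \tag{3}$$

and $\Gamma_i=0$ if agent $i$ is constrained.

The last condition is the structural requirement found by Ong and Hou (2020), since a nonzero feedforward $\Gamma_i\omega(t)$ on growing modes is unbounded. For identical agents, (A5) holds with $S=A$, $Q=C$, $\Pi_i=I$ and $\Gamma_i=0$.

The *synchronous subspace* and the cylinder of radius $r$ around it are

$$\mathcal M=\{x:\exists\,\omega,\ x_i=\Pi_i\omega\ \forall i\},\qquad \mathcal M_r=\{x:\exists\,\omega,\ \|x_i-\Pi_i\omega\|<r\ \forall i\}.$$

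On $\mathcal M$, the inputs $\Gamma_iS^t\omega$ keep the outputs equal. The question is whether agents that start close to $\mathcal M$ can be brought into agreement.

## 3 Capacity of the Network

A *chain* of length $L$ at time $t$ is a sequence $v_0,\dots,v_L$ of views at time $t$ in which any two consecutive views occur in a common run. The chain is *blind* if $\bigcap_kH(v_k)=\emptyset$. Let $\ell(t)$ be the least length of a blind chain at time $t$, with $\ell(t)=\infty$ if there is none. The *capacity* of $\Sigma$ is

$$\Lambda=\sup_{t\ge1}\ \ell(t)^{1/t}. \tag{4}$$

Setting all initial states to zero turns a blind chain into a blind chain. Hence $\ell(t)$ depends only on $\Sigma$ and can be found by a finite search. Note that $\ell(t)\ge1$ and $\ell(0)=1$.

**Lemma 1.** *Suppose (A1) holds. Then:*

*(i) if $v_0,\dots,v_L$ is a chain at time $s+t$ and $L<\ell(t)$, some view at time $s$ is contained in every $v_k$;*

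*(ii) $\ell(s+t)\ge\ell(s)\ell(t)$;*

*(iii) if $\Lambda<\infty$, there are $\kappa_0\ge1$ and infinitely many $n$ such that $\ell(n)\le\kappa_0\Lambda^s\ell(n-s)$ for all $0\le s\le n$.*

**Proof:** (i) Delete the first $s$ steps from each $v_k$ and attach zero initial states. By shift invariance, the result is a chain at time $t$. It is not blind, because $L<\ell(t)$. Hence some node $(j,s)$ belongs to every $v_k$. Consecutive views occur in a common run, so they contain the same view $v_j(s)$.

(ii) Take a blind chain of length $L$ at time $s+t$. By (i), $L\ge\ell(t)$. Cut the chain into groups of $\ell(t)$ consecutive views, the last possibly smaller. By (i), the views of each group contain a common view at time $s$, whose set $H$ is a subset of theirs. The views obtained from adjacent groups occur in a common run. They therefore form a blind chain at time $s$ of length $\lfloor L/\ell(t)\rfloor$.

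(iii) Let $a_t=\ell(t)\Lambda^{-t}\in(0,1]$. If $\inf a_t>0$, take $\kappa_0=1/\inf a_t$. Otherwise $a_n=\min_{t\le n}a_t$ for infinitely many $n$, and $\kappa_0=1$ works for these. □

The next lemma evaluates $\Lambda$ for common classes. Its arguments are those of Cao et al. (2008), Charron-Bost et al. (2016) and Függer et al. (2021), restated for $\ell$.

**Lemma 2.** *Suppose (A1) holds.*

*(i) $\Lambda>1$ if and only if, for some $T$, the union of any $T$ consecutive graphs of any $\sigma\in\Sigma$ is rooted. In that case $\ell((N-1)T)\ge2$.*

*(ii) If these unions are strongly connected, $\Lambda=\infty$.*

*(iii) If $N\ge3$ and $\Sigma$ is the class $\Sigma_{N,T}$ of all sequences for which these unions are rooted, then*

$$2^{1/((N-1)T)}\le\Lambda\le2^{1/((N-2)T)}.$$

*(iv) If $N\ge3$ and the network is complete, except that at each step at most one arbitrary agent receives nothing, then $\Lambda=2$.*

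**Proof:** (i) We have $\ell(t)=1$ exactly when two agents have disjoint sets $H$ at time $t$ in some run. A union of $t$ consecutive graphs that is not rooted produces this situation, by shift invariance.

Conversely, take two views at time $(N-1)T$ of one run and follow their sets of nodes backward in time. While the two sets are disjoint, at least one of them grows in each window of $T$ steps, since otherwise neither has an incoming arc in the union. They start with two agents in total, so they meet within $N-1$ windows.

(ii) The set of nodes of a single view now grows in every window until it contains all agents. Hence $\ell((N-1)T)=\infty$.

(iii), (iv) The lower bound in (iii) follows from (i). In (iv), any two sets $H$ meet after one step, so $\ell(1)\ge2$.

For the upper bounds, set all initial states to zero. Suppose $w_1,w_2,w_3$ are words of $p$ graphs whose concatenations are admissible. Suppose also that, for $\{a,b,c\}=\{1,2,3\}$, agent $a$ receives nothing during $w_a$, and agent $c$ has the same view after $w_a$ as after $w_b$.

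Then $w_a^k$ is joined to $w_b^k$ by a list of $2^k$ words in which neighbors share a view. Indeed, prefix $w_a$ to the list from $w_a^{k-1}$ to $w_c^{k-1}$, and prefix $w_b$ to the list from $w_c^{k-1}$ to $w_b^{k-1}$. Agent $c$ has the same view at the junction. Adding the views of $a$ and $b$ at the two ends gives a blind chain, so $\ell(kp)\le2^k$. Lemma 1(ii) gives $\ell(t)^p\le\ell(pt)\le2^t$, that is, $\Lambda\le2^{1/p}$.

For (iv), and for (iii) with $N=3$ and $T=1$, let $w_a$ be the complete graph without the arcs into $a$.

For (iii) with $N\ge4$ and $T=1$, let $w_a$ repeat the following graph $N-2$ times. Agent 4 hears $1,2,3$, each agent $j\ge5$ hears $j-1$, and $b$ and $c$ hear $N$. This graph is rooted at $a$. After $k\le N-2$ steps of $w_a$ or $w_b$, only $a$, $b$ and the agents $j$ with $4\le j\le k+2$ can have different views. So $c$ has the same view.

For general $T$, insert $T-1$ empty graphs after each graph. □

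## 4 Main Results

### 4.1 The Reference Governor

Suppose $\rho<\Lambda$. By (4), there are integers $m$ and $k$ with $\rho^m<k\le\ell(m)$. A *binary view* is a view at time $m$ in which each initial state is replaced by a bit.

**Lemma 3.** *There is a function $d$ from binary views to $\{0,\dots,k\}$ that equals $0$ on views containing only zeros, equals $k$ on views containing only ones, and differs by at most $1$ on any two views of the same run.*

**Proof:** Let $d(v)$ be the least length of a chain of binary views from $v$ to a view containing only zeros, truncated at $k$. The first and third properties are immediate. An agent that belongs to every set $H$ of a chain has the same bit throughout. Hence a chain from only ones to only zeros is blind, and its length is at least $\ell(m)\ge k$. □

Choose $K_i$ such that $A_i+B_iK_i$ is Schur, and let $\delta=2r\max_i\|\Pi_i^+\|$. Each agent applies the IMP law with a governed reference, in the form used by Ong and Hou (2020):

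$$u_i(t)=K_i\big(x_i(t)-\Pi_iS^t\alpha_i(t)\big)+\Gamma_iS^t\alpha_i(t). \tag{5}$$

The governor state $\alpha_i$ is updated once per block of $m$ steps. The operations on the integer vector $\nu_i$ below apply to each coordinate separately.

**Algorithm 1 (agent $i$).**

1. Set $\nu_i[0]=\lfloor\Pi_i^+x_i(0)/\delta\rfloor$ and $l=0$.
2. For $lm\le t<(l+1)m$, apply (5) with $\alpha_i(t)=\delta k^{-l}\nu_i[l]$. Exchange views of this block, using $\nu_j[l]\bmod3$ in place of the initial states.
3. If only one residue was heard, set $\nu_i[l+1]=k\nu_i[l]$.
4. Otherwise, recover the two consecutive integers that were heard, $\nu^0$ even and $\nu^1$ odd. With $v$ the binary view of the parities, set
$$\nu_i[l+1]=k\nu^0+(\nu^1-\nu^0)\,d(v). \tag{6}$$
5. Increase $l$ by one and return to Step 2.

All messages belong to a fixed finite alphabet.

**Theorem 1.** *Suppose (A1)–(A5) hold and $\rho<\Lambda$. For all sufficiently small $r>0$, the set $\mathcal M_r$ is a consensus domain of Algorithm 1. In each run from $\mathcal M_r$ there is an $\bar\omega$ such that $x_i(t)-\Pi_iS^t\bar\omega\to0$ for all $i$, exponentially and uniformly over these runs.*

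**Proof:** Let $\|x_i(0)-\Pi_i\omega\|<r$ for all $i$, and fix a coordinate. The vectors $\Pi_i^+x_i(0)$ are within $\delta/2$ of $\omega$. Hence the integers $\nu_i[0]$ differ by at most one.

Suppose the $\nu_i[l]$ differ by at most one. An agent can then recover every value it hears from the residue modulo 3 and its own value. If all values are equal, they remain equal. If there are two values, the first two properties in Lemma 3 show that (6) also describes the agents that use Step 3. The third property shows that the $\nu_i[l+1]$ differ by at most one. They lie between $k\min_j\nu_j[l]$ and $k\max_j\nu_j[l]$.

In each coordinate, the $\alpha_i$ therefore lie in nested intervals of length at most $\delta k^{-l}$. They converge to a common $\bar\omega$, with

$$\|\alpha_i(t)-\bar\omega\|_\infty\le\delta k^{-\lfloor t/m\rfloor},\qquad \|\bar\omega-\omega\|_\infty\le\tfrac32\delta .$$

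Let $\epsilon_i(t)=S^t(\alpha_i(t)-\bar\omega)$ and $\tilde x_i(t)=x_i(t)-\Pi_iS^t\bar\omega$. Since $\rho<k^{1/m}$, there are $\kappa>0$ and $\theta<1$, independent of $r$ and of the run, such that $\|\epsilon_i(t)\|\le\kappa r\theta^t$ and $\|\tilde x_i(0)\|\le\kappa r$. From (3) and (5),

$$\begin{aligned}\tilde x_i(t+1)&=(A_i+B_iK_i)\tilde x_i(t)+B_i(\Gamma_i-K_i\Pi_i)\epsilon_i(t),\\ u_i(t)&=K_i\tilde x_i(t)+(\Gamma_i-K_i\Pi_i)\epsilon_i(t)+\Gamma_iS^t\bar\omega .\end{aligned} \tag{7}$$

After enlarging $\kappa$ and $\theta<1$, we get $\|\tilde x_i(t)\|\le\kappa r\theta^t$. A constrained agent has $\Gamma_i=0$, so its input is bounded by a fixed multiple of $r$ and is admissible for small $r$. Finally, $y_i(t)-QS^t\bar\omega=C_i\tilde x_i(t)\to0$. □

**Remark 1.** For $\Sigma_{N,T}$ with $\rho^{(N-1)T}<2$, take $m=(N-1)T$ and $k=2$, and let $d=1$ on all views that contain both bits. The agents then only need to forward the set of residues they have heard. This is a quantized form of the amortized midpoint rule of Charron-Bost et al. (2016).

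### 4.2 The Limit Imposed by One Constrained Agent

Let agent $c$ be constrained. Call an eigenvalue $\lambda$ of $A_c$ *fast* if $|\lambda|\ge\Lambda$ and $|\lambda|>1$. Choose a real matrix $P$ of full row rank with $PA_c=JP$, where $J$ has exactly the fast eigenvalues, counted with multiplicity. Define the bounded set

$$\mathcal C=\Big\{-\sum_{t\ge0}J^{-t-1}PB_cu(t):\ u(t)\in\mathcal U_c\Big\}.$$

It consists of the values of $Px_c(0)$ from which admissible inputs can keep $Px_c(t)$ bounded.

**Theorem 2.** *Suppose (A1) holds, $(A_c,C_c)$ is observable, $\mathcal U_c$ is bounded, and $A_c$ has a fast eigenvalue. Let $\mathcal X$ be an open connected consensus domain of any protocol. Then there is a vector $f^*$ such that*

$$Px_c\in f^*+\mathcal C\qquad\text{for all }x\in\mathcal X .$$

The proof is in the Appendix. It uses no property of the other agents, except that their views determine their outputs.

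**Remark 2.** The set $f^*+\mathcal C$ is the region from which agent $c$ can stay within a bounded distance of the single trajectory $J^tf^*$, fixed in advance. Communication therefore does not enlarge the range of its fast modes on a connected open domain.

### 4.3 The Threshold

**Theorem 3.** *Suppose (A1)–(A5) hold, $\rho>1$, and at least one agent is constrained. The following are equivalent:*

*(i) some protocol has an open consensus domain containing $\mathcal M$;*

*(ii) $\rho<\Lambda$, that is, $\ell(m)>\rho^m$ for some $m\ge1$;*

*(iii) for some $r>0$, a protocol with a finite message alphabet has the consensus domain $\mathcal M_r$, with uniform exponential convergence to a trajectory of the reference model.*

**Proof:** Theorem 1 shows that (ii) implies (iii), and (iii) clearly implies (i).

Suppose (i) holds and $\rho\ge\Lambda$. Let agent $c$ be constrained, and let $S\xi=\lambda\xi$ with $\xi\neq0$ and $|\lambda|=\rho$. By (A5), $\Pi_c\xi$ is an eigenvector of $A_c$ for the fast eigenvalue $\lambda$. Hence $P\Pi_c\ne0$, and $Px_c$ is unbounded on $\mathcal M$. The component of the domain that contains $\mathcal M$ is open and connected, so this contradicts Theorem 2. □

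**Corollary 1.** *Under the assumptions of Theorem 3, statement (i) holds for every $\rho$ if the unions of $T$ consecutive graphs are strongly connected. For $\Sigma=\Sigma_{N,T}$ with $N\ge3$, it holds if $\rho^{(N-1)T}<2$ and fails if $\rho^{(N-2)T}\ge2$.*

**Proof:** Combine Theorem 3 with Lemma 2. □

**Remark 3.** The threshold involves only the largest modulus among the eigenvalues of $S$. It does not depend on their product, on the size of the constraint sets, or on which agents are constrained.

## 5 Free Agents and Random Switching

The first result of this section shows that the threshold disappears with the last constraint. The condition on $\bar\omega$ rules out the trivial solution of steering every agent to zero.

**Theorem 4.** *Suppose (A1)–(A5) hold, $\Lambda>1$, and all agents are free. For every $\rho$, there is a protocol such that in every run $y_i(t)-QS^t\bar\omega\to0$ for all $i$, where $\bar\omega$ is one of the vectors $\Pi_j^+x_j(0)$.*

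**Proof:** We use Corollary 11 of Charron-Bost and Moran (2019). It states that if the products of $T$ consecutive graphs with self-loops are rooted, their MinMax algorithm makes the variables of all agents eventually equal to one and the same initial value. The initial values may come from any totally ordered set.

Each product contains the corresponding union, so the hypothesis holds by Lemma 2(i). Apply the algorithm to the vectors $\Pi_i^+x_i(0)$, ordered lexicographically, and use its variables as $\alpha_i(t)$ in (5). In (7), $\epsilon_i(t)$ is eventually zero, so $\tilde x_i(t)\to0$. □

This protocol may change $\alpha_i$ at an arbitrarily late time $t$, which calls for an input of order $\|S^t\|$. Theorem 3 shows that for $\rho\ge\Lambda$ and $\rho>1$, no protocol can spare even one agent such inputs near $\mathcal M$.

The second result shows that, when all agents are constrained, the obstruction is not confined to switching sequences of probability zero.

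**Theorem 5.** *Suppose (A1)–(A5) hold, all agents are constrained, and $\rho>\Lambda$. Let $\sigma$ be drawn from a law on $\Sigma$ under which every admissible finite prefix has positive probability. Then no protocol achieves (2) with probability one from each initial state of an open set containing $\mathcal M$.*

The proof is in the Appendix.

## 6 Examples

Take $N=3$ and the network of Lemma 2(iv), in which one receiver at a time may be jammed. Its capacity is $\Lambda=2$. Let $S=\lambda>1$ and $Q=1$.

In the first example, agent 1 has

$$A_1=\begin{bmatrix}\lambda&1\\0&0.5\end{bmatrix},\qquad B_1=\begin{bmatrix}0\\1\end{bmatrix},\qquad C_1=\begin{bmatrix}1&0\end{bmatrix},\qquad |u_1|\le1 .$$

Agents 2 and 3 are free integrators, $x_i(t+1)=x_i(t)+u_i(t)$ with $y_i=x_i$. Then (A5) holds with $\Pi_1=[1\ \ 0]'$, $\Gamma_1=0$, $\Pi_2=\Pi_3=1$ and $\Gamma_2=\Gamma_3=\lambda-1$.

By Theorem 3, consensus near $\mathcal M$ is possible exactly when $\lambda<2$. At $\lambda=2$, we have $P=[1\ \ 2/3]$ and $\mathcal C=[-2/3,2/3]$. Every open connected domain then confines $Px_1(0)$ to an interval of length $4/3$. If the bound on $u_1$ is removed, Theorem 4 gives global consensus for every $\lambda$.

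The second example shows that the domain can collapse abruptly. Let all three agents be $x_i(t+1)=\lambda x_i(t)+u_i(t)$, with $y_i=x_i$ and $|u_i|\le1$. Let $m_i(t)$ be the midpoint of the largest and smallest states available to agent $i$, including its own, and set $u_i=\lambda(m_i-x_i)$.

The spread $D=\max_ix_i-\min_ix_i$ satisfies $D(t+1)\le\lambda D(t)/2$, and $|u_i(t)|\le\lambda D(t)/2$. Hence the unbounded cylinder $\{D<1\}$ is a consensus domain for every $\lambda<2$. At $\lambda=2$, Theorem 2 places every open connected domain of every protocol inside a cube of side 2.

## 7 Conclusions

This paper gives an exact condition for output consensus near an exponentially unstable reference, under (A1)–(A5) and with at least one bounded input: the spectral radius of the reference must be below the capacity of the switching class. Below the capacity, a governor with finite messages achieves exponential consensus on a cylinder around the synchronous subspace. At or above it, a single constrained agent rules out every deterministic protocol.

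Two quantitative questions are not settled here. The finite search for $\ell(m)$ certifies every feasible case, but no general method for computing $\Lambda$ exactly is given. The radius $r$ in Theorem 1 is not optimized and may be small.

## 8 Appendix

**Proof of Theorem 2**

All runs below start in $\mathcal X$. Since $J$ has an eigenvalue of modulus at least $\Lambda$, the capacity is finite.

*Step 1: the limit of the fast modes.* The vector $z(t)=Px_c(t)$ satisfies $z(t+1)=Jz(t)+PB_cu_c(t)$. For a run $e$, define

$$f(e)=z(0)+\sum_{t\ge0}J^{-t-1}PB_cu_c(t).$$

Then $z(t)-J^tf(e)\in\mathcal C$ for all $t$. It suffices to find $\sigma^*\in\Sigma$ such that $f(\cdot,\sigma^*)$ is locally constant on $\mathcal X$. By connectedness it is then a constant $f^*$, and the case $t=0$ gives the theorem.

Let $\Phi$ be $P$ times a left inverse of the observability matrix of $(A_c,C_c)$. For every agent $i$, set

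$$\eta_i(t)=\Phi\,[\,y_i(t)'\ \cdots\ y_i(t+n_c-1)'\,]' .$$

The view $v_i(t+n_c)$ determines $\eta_i(t)$. By (2), $\eta_i(t)-\eta_c(t)\to0$ in each run. The difference $\eta_c(t)-z(t)$ is a fixed linear function of finitely many inputs of agent $c$. Hence there is $\kappa_1>0$ such that, for all runs and times,

$$\|z(t)-J^tf(e)\|\le\kappa_1,\qquad\|\eta_c(t)-J^tf(e)\|\le\kappa_1 . \tag{8}$$

*Step 2: the bound passes to every agent.* Let $M=Nn_a^2$. We show that there is $\kappa_2$ such that

$$\|J^t(f(e)-f(e'))\|\le\kappa_2 \tag{9}$$

whenever $e$ and $e'$ share a view, of any agent, at a time $t\ge M$. The device of prolonging a stretch in which some agents hear only each other follows Coulouma et al. (2015) and Függer et al. (2021).

Let $H_s$ be the set of agents $j$ such that $(j,s)$ is a node of the shared view. These sets are nonempty and nested, so they take at most $N$ values. Choose automaton paths for the two graph sequences. Among the $M+1$ times in $[t-M,t]$, there are two, $s_1<s_2$, at which $H_s$ and both automaton states repeat.

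Write $\bar H=H_{s_1}$. During the steps $s_1,\dots,s_2-1$, each agent of $\bar H$ has the same in-neighbors in both runs, and all of them belong to $\bar H$. Let $\tilde e$ and $\tilde e'$ follow $e$ and $e'$ up to time $s_1$ and then repeat their respective stretches forever. Both are runs, by (A1).

An agent $j\in\bar H$ has the same view in $\tilde e$ and $\tilde e'$ at time $s_1$, and by induction at all later times. So $\eta_j$ is the same in both runs. Consensus gives $\eta_c(\tau;\tilde e)-\eta_c(\tau;\tilde e')\to0$. By (8), $J^\tau(f(\tilde e)-f(\tilde e'))$ is bounded. All eigenvalues of $J$ lie outside the unit circle, so $f(\tilde e)=f(\tilde e')$.

The runs $e$ and $\tilde e$ have the same $z(s_1)$, and so do $e'$ and $\tilde e'$. By (8), $\|J^{s_1}(f(e)-f(e'))\|\le4\kappa_1$. This proves (9) with $\kappa_2=4\kappa_1\max_{0\le j\le M}\|J^j\|$.

Put $\kappa_3=2\kappa_1+\kappa_2$. By (8) and (9), if $s\ge M$ and two runs share a view at time $s+n_c$, then

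$$\|\eta_c(s;e)-\eta_c(s;e')\|\le\kappa_3 . \tag{10}$$

*Step 3: a list of runs.* For each $n$ given by Lemma 1(iii), take a blind chain $v_0,\dots,v_L$ at time $n$ with $L=\ell(n)$ and zero initial states. Let $\sigma_k\in\Sigma$ be a sequence in which $v_{k-1}$ and $v_k$ both occur. By compactness, restrict $n$ to a subsequence along which $\sigma_1$ converges to some $\sigma^*\in\Sigma$.

Let $x$ and $x'$ lie in a product of balls, one for each agent, contained in $\mathcal X$. Every *mixture* of $x$ and $x'$, taking each agent's state from one of the two, then lies in $\mathcal X$.

Put $x^0=x$. For $k=0,\dots,L$, obtain $x^{k+1}$ from $x^k$ by setting component $j$ to $x_j'$ for all $j\notin H(v_k)$. Since the chain is blind, $x^{L+1}=x'$. Consider the $2L+1$ runs

$$(x,\sigma_1),\ (x^1,\sigma_1),\ (x^2,\sigma_2),\ \dots,\ (x^L,\sigma_L),\ (x',\sigma_L),\ (x',\sigma_{L-1}),\ \dots,\ (x',\sigma_1), \tag{11}$$

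and denote them by $e_0,\dots,e_{2L}$. Neighbors in this list share a view at time $n$, and these shared views form a chain. Lemma 1(i) gives, for $s'\le n$,

$$|a-b|\le\ell(n-s')\quad\Longrightarrow\quad e_a\text{ and }e_b\text{ share a view at time }s'. \tag{12}$$

Suppose that $\Delta=f(x,\sigma^*)-f(x',\sigma^*)\ne0$. The restriction of $J$ to the complex cyclic subspace generated by $\Delta$ has a left eigenvector, and this eigenvector cannot annihilate $\Delta$. Hence $\|J^s\Delta\|\ge\gamma|\lambda|^s$ for all $s$, for some $\gamma>0$ and some fast eigenvalue $\lambda$.

Fix $s\ge M$ and put $s'=s+n_c$. For large $n$, the first $s'$ graphs of $\sigma_1$ and $\sigma^*$ agree. By (8),

$$\|\eta_c(s;e_0)-\eta_c(s;e_{2L})\|\ge\gamma|\lambda|^s-2\kappa_1 . \tag{13}$$

If $\Lambda=1$, then $L=1$, and (10) bounds the left side by $2\kappa_3$. This is false for large $s$, because $|\lambda|>1$. It remains to treat $\Lambda>1$. In that case $\ell(t)\to\infty$ by Lemma 1(ii).

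*Step 4: a fixed fraction of the runs disagree.* Take $n$ so large that (13) holds and $\ell(n-s')\ge2$. Cut the list (11) into $g$ groups of $h=\lfloor\ell(n-s')/2\rfloor$ consecutive runs, the last possibly smaller. By (12), two runs in the same or adjacent groups share a view at time $s'$. Since $h\ge\ell(n-s')/3$, Lemma 1(iii) gives

$$g\le\frac{9\ell(n)}{\ell(n-s')}+1\le\kappa_4\Lambda^s,\qquad\kappa_4=10\kappa_0\Lambda^{n_c}.$$

Let $\varepsilon=\gamma/(4\kappa_4)$. Call a run *$s$-bad* if $\|\eta_i(s)-\eta_c(s)\|>\varepsilon$ for some $i$, and *$s$-good* otherwise. If two $s$-good runs share a view of agent $j$ at time $s'$, they have the same $\eta_j(s)$. Their values of $\eta_c(s)$ then differ by at most $2\varepsilon$.

Choose one representative from each group, $s$-good whenever possible. Let $g_b$ be the number of groups that contain only $s$-bad runs. Go from $e_0$ to $e_{2L}$ through the representatives. The two end steps, and the at most $2g_b$ steps involving an $s$-bad representative, are bounded by (10). Every other step is at most $2\varepsilon$. With (13) and $|\lambda|\ge\Lambda$,

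$$\gamma\Lambda^s-2\kappa_1\le2\varepsilon g+(2g_b+2)\kappa_3\le\tfrac12\gamma\Lambda^s+(2g_b+2)\kappa_3 .$$

Hence there is $s_0$, independent of $n$, such that $g_b-1\ge\gamma\Lambda^s/(8\kappa_3)$ for $s\ge s_0$. At least $(g_b-1)h$ of the at most $gh$ runs in (11) are $s$-bad. So, for each $s\ge s_0$ and all sufficiently large $n$, the fraction of $s$-bad runs in (11) is at least

$$\beta=\frac{\gamma}{8\kappa_3\kappa_4}>0 .$$

*Step 5: one run disagrees infinitely often.* The runs whose initial state is a mixture of $x$ and $x'$ form a compact metric space. Let $\mu_n$ be the uniform distribution on the list (11), counting repetitions. A subsequence of $\mu_n$ converges weakly to a probability measure $\mu$.

The set $\mathcal B_s$ of $s$-bad runs depends only on the initial state and on finitely many graphs, so it is both open and closed. Therefore $\mu(\mathcal B_s)\ge\beta$ for every $s\ge s_0$, and

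$$\mu\Big(\bigcap_{t\ge s_0}\bigcup_{s\ge t}\mathcal B_s\Big)\ge\beta .$$

Some run is thus $s$-bad for infinitely many $s$. This contradicts $\eta_i(s)-\eta_c(s)\to0$. Hence $\Delta=0$, and $f(\cdot,\sigma^*)$ is locally constant. □

**Proof of Theorem 5**

Suppose such a protocol exists, and restrict attention to the component of the open set that contains $\mathcal M$. A constraint violation occurs on a finite prefix, which has positive probability. Hence the inputs are admissible for all $\sigma\in\Sigma$. For each initial state, the sequences that lead to consensus are dense in $\Sigma$.

Fix an agent $c$. Define $P$, $J$, $f$ and $\eta_i$ as above, but using only the eigenvalues of $A_c$ of modulus greater than $\Lambda$. Then (8) holds, and $f$ is continuous in $\sigma$.

Let $e$ and $e'$ be runs that reach consensus and share a view of agent $j$ at time $t$. They have the same $x_j(t)$, and the inputs of agent $j$ are bounded. For $\tau\ge t$, the difference of its states is therefore $A_j^{\tau-t}\xi$ plus a polynomially bounded term. Here $\xi$ lies in the spectral subspace of $A_j$ for the eigenvalues outside the unit circle, and $\|\xi\|$ is at most a constant that depends only on the agent.

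The difference of the values of $\eta_j(\tau)$ is then $\Psi_jA_j^{\tau-t}\xi$ plus a polynomially bounded term, for a fixed matrix $\Psi_j$. By consensus and (8), it also equals $J^\tau(f(e)-f(e'))$ plus a bounded term. A combination of exponentially growing modes that is polynomially bounded vanishes identically. Taking $\tau=t$ gives $J^t(f(e)-f(e'))=\Psi_j\xi$. So (9) holds for these runs, with a suitable $\kappa_2$.

In the list (11), replace each graph sequence by one that has the same first $n$ graphs and leads to consensus from the corresponding initial state. Summing (9) along the list gives

$$\|f(e_0)-f(e_{2L})\|\le2\kappa_2\,\ell(n)\,\|J^{-n}\|\le2\kappa_2\Lambda^n\|J^{-n}\|\to0 .$$

By continuity, $f(x,\sigma^*)=f(x',\sigma^*)$. Hence $f(\cdot,\sigma^*)$ is constant, and $Px_c$ is bounded on $\mathcal M$. Since $\rho>\Lambda$, we have $P\Pi_c\ne0$ as in the proof of Theorem 3, a contradiction. □
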